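# ON THE OPTIMAL WEIGHTING OF NEAREST NEIGHBOR ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The boundary bias of nearest neighbor entropy estimators can be cancelled by weighting the first $l$ neighbors. We determine the best weights and their cost, for the Shannon entropy and for the integrals defining the Rényi entropies of order $0<\beta<1$. The density is assumed smooth and bounded away from zero on an unknown smooth bounded domain in $\mathbb R^n$, $n\ge2$.

Let $l\to\infty$ no faster than a small power of the sample size $M$. Then one density-free choice of weights has mean square error exceeding the efficiency bound by an explicit constant times $(1+o(1))/(lM)$. No deterministic weights summing to one, with an excess of this order on the whole class, have a smaller constant at any density. As $l\to\infty$, cancelling $r$ orders of bias multiplies the least excess variance by $\binom{n+r}{r}^2$. For every fixed $l$, attaining the parametric rate on the whole class costs a normalized excess variance of order at least $(27/4)^n/(nl)$.

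## 1. INTRODUCTION

Nearest neighbor distances give simple estimators of the Shannon and Rényi entropies [1]. When the support has a boundary, their bias is of order $M^{-1/n}$. Liitiäinen, Lendasse and Corona [2], building on [3], showed that a weighted combination of the first $l$ distances cancels this term without locating the boundary. They selected the weights of least Euclidean norm and observed a clear increase in variance. They left open how to characterize and minimize the asymptotic variance, and pointed to the possibility of corrections of higher order.

Weighting has since become a standard tool. Ensemble estimators reach the parametric rate [4], also with an unknown boundary [5]. Berrett, Samworth and Yuan [6] proved efficiency as $l\to\infty$ for smooth densities without a cut-off, and [7] treats more general functionals. These are first order results, so they do not distinguish between efficient choices of weights. For the unweighted Shannon estimator, the excess over the efficient variance is known to be distribution-free and has been tabulated [6, 8]. Optimal weights are known for nearest neighbor classification [9]. For entropy estimation we know of no earlier determination of the optimum, or of a lower bound on the excess valid for all weights.

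In this paper we solve the problem for $0<\beta\le1$, smooth densities on smooth bounded domains, and $l$ at most a small power of $M$. The main observation is that one analytic function $W$, determined by the weights, governs both the bias and the variance. Bias corrections prescribe zeros of $W$, while the second Poisson chaos of the estimator is exactly a weighted $L^2$ norm of $W$ on a vertical line. This leads to Szegő's extremal problem. A separate geometric argument rules out any gain from very large oscillating weights.

Sections 2 and 3 give the definitions and results. Sections 4 and 5 analyze the bias and the variance, and Section 6 completes the proofs. Section 7 returns to the weights used in practice.

## 2. RÉNYI ENTROPY AND NEAREST NEIGHBOR DISTANCES

Fix $n\ge2$ and $0<\beta\le1$, and put $a=1-\beta$. Let $\mathcal P$ be the class of densities $p$ that vanish outside a bounded open set $\mathcal X$ with $C^\infty$ boundary, and are $C^\infty$ and positive on $\overline{\mathcal X}$. The set $\mathcal X$ is unknown and need not be connected. Define
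$$\varphi(t)=\frac{t^a-1}{a},\qquad I(p)=\int_{\mathcal X}p\,\varphi(1/p)\,dx,$$
with $\varphi=\log$ when $a=0$. For $\beta=1$, $I$ is the Shannon entropy. Otherwise the Rényi entropy is $H_\beta=a^{-1}\log(1+aI)$. We often use the identity $\varphi(tu)=\varphi(t)+t^a\varphi(u)$.

Given an i.i.d. sample $(X_i)_{i=1}^M$, let $d_{i,k}$ be the distance from $X_i$ to its $k$-th nearest neighbor, and let $V_n$ be the volume of the unit ball. Put $\theta_k=(\Gamma(k+a)/\Gamma(k))^{1/a}$, defined by continuity at $a=0$. For real weights summing to one, set
$$\hat I_w=\frac1M\sum_{i=1}^M\sum_{k=1}^l w_k\,\varphi\big(MV_nd_{i,k}^n/\theta_k\big).$$
Up to normalization, $a^{-1}\log(1+a\hat I_w)$ is the estimator of [2]. We measure the risk before taking this logarithm. For a consistent estimator, the logarithm multiplies the error by $(1+o_P(1))/\int p^\beta$.

Write $|w|=\sum_k|w_k|$ and
$$W(s)=\sum_{k=1}^l w_k\frac{\Gamma(k+a+s-1)}{\Gamma(k+a)}.$$
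For a finite set $Z\subset(0,\infty)$, call $w$ *$Z$-corrected* if $W(1)=1$ and $W(1+z)=0$ for all $z\in Z$. Put $Z_r=\{1/n,\dots,r/n\}$. The Rényi correction of [2] is $Z_1$, and the correction of [6] is $\{2j/n:1\le j\le n/4\}$.

Let $\Pi$ be a unit rate Poisson process in $\mathbb R^n$. Let $T_k(x)$ be the volume of the ball about $x$ that reaches the $k$-th nearest point of $\Pi\setminus\{x\}$. The variable
$$\xi(x,\Pi)=\sum_kw_k\varphi(T_k(x)/\theta_k)$$
has mean zero. Define the density-free quadratic form
$$\Lambda(w)=E\xi(0,\Pi)^2+\int E[\xi(0,\Pi\cup\{y\})\,\xi(y,\Pi\cup\{0\})]\,dy-W(1)^2.\tag{1}$$
Independence in disjoint balls bounds the integrand by $Cl^2|w|^2e^{-c|y|^n}$ for $|y|^n\ge Cl$. We will see that $\Lambda$ is positive definite, and that the asymptotic variance of $\hat I_w$ is $\sigma^2(p)+\tau(p)\Lambda(w)$, where
$$\sigma^2(p)=\beta^2\operatorname{Var}\varphi(1/p(X_1)),\qquad \tau(p)=\int_{\mathcal X}p^{2\beta-1}dx.$$
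Here $\sigma^2(p)$ is the variance of the influence function, that is, the usual efficiency bound [6, 7].

Unless called absolute, constants may depend on $n,\beta,p$ and $Z$, but not on $M,l$ or $w$. Exponents in expressions such as $l^C$ depend only on $n$.

## 3. THE OPTIMALLY WEIGHTED ESTIMATOR

For $l>|Z|$, let $w^*_{l,Z}$ minimize $\Lambda$ among the $Z$-corrected weights. It is the solution of a linear system that does not involve $p$.

Let $\Theta_1$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^n$. On the line $s=\frac12+iy$ define
$$b(s)=2-\frac{s+a}{s+1}E|2\Theta_1|^{ns},\qquad d\omega=\frac{dy}{2\pi|s|^2}.$$
The probability measure $\omega$ is the harmonic measure of the half-plane $\operatorname{Re}s>\frac12$ at $s=1$. Our constants are
$$c_{n,\beta}=\frac12\exp\int\log|b|^2\,d\omega,\qquad A_Z=\prod_{z\in Z}\Big(1+\frac1z\Big).$$
In particular $A_{Z_r}=\binom{n+r}{r}$. Lemma 3 below shows that $c_{n,\beta}$ lies between absolute positive constants and tends to $2$ as $n\to\infty$.

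The normalized excess risk is
$$\mathcal E_M(w,p)=\frac{l}{\tau(p)}\Big(M\,E(\hat I_w-I(p))^2-\sigma^2(p)\Big).$$

**Theorem 1.** *Let $n\ge2$, $0<\beta\le1$ and $r=\lfloor n/2\rfloor$. There is $\kappa=\kappa(n)>0$ such that the following holds whenever $l=l_M\to\infty$ and $l\le M^\kappa$.*

*(a) For every $p\in\mathcal P$,*
$$\mathcal E_M(w^*_{l,Z_r},p)\to c_{n,\beta}\binom{n+r}{r}^2.$$

*(b) Let $w^{(M)}\in\mathbb R^l$ be any deterministic weights summing to one, such that $\limsup_M\mathcal E_M(w^{(M)},p)<\infty$ for every $p\in\mathcal P$. Then for every $p\in\mathcal P$,*
$$\liminf_M\mathcal E_M(w^{(M)},p)\ge c_{n,\beta}\binom{n+r}{r}^2.$$

Part (b) assumes nothing about the size or regularity of the weights, and does not require them to be corrected.

The next theorem gives the price of an arbitrary correction. Let $\mathcal O$ be the outer function on the half-plane with boundary modulus $|b|$ and $\mathcal O(1)>0$. Put
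$$\mathcal B(s)=\prod_{z\in Z}\frac{1+z-s}{s+z}.$$

**Theorem 2.** *Let $n\ge2$, $0<\beta\le1$, and let $Z\subset(0,\infty)$ be finite.*

*(a) As $l\to\infty$, $\;l\Lambda(w^*_{l,Z})\to c_{n,\beta}A_Z^2$. For these weights,*
$$l^{1-s}W(s)\to A_Z\,\mathcal B(s)\,\mathcal O(1)/\mathcal O(s)\quad\text{in }L^2(\omega).$$

*(b) For every $l$, all $Z$-corrected weights satisfy $\Lambda(w)\ge c_0A_Z^2/l$, where $c_0>0$ is absolute.*

Thus for large $l$ the single correction of [2] multiplies the least excess variance by $(n+1)^2$. Since (b) is not asymptotic, it also shows how the cost depends on the dimension.

**Corollary 1.** *Fix $l$ and weights summing to one. If $E(\hat I_w-I(p))^2=O(1/M)$ for every $p\in\mathcal P$, then for every such $p$,*
$$\liminf_M M\,E(\hat I_w-I(p))^2\ge\sigma^2(p)+c_1\tau(p)\frac{(27/4)^n}{nl},$$
*where $c_1>0$ is absolute.*

## 4. THE BIAS

Expansions of the following type appear in [3] to first order, and in [5] under a condition on the boundary. We need uniformity in the weights, and we need to know that no term is absent.

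**Lemma 1.** *Let $p\in\mathcal P$ and $0\le r<n$. There are numbers $\alpha_j(p)$ such that, uniformly over $l<M$ and weights summing to one,*
$$E\hat I_w-I=\sum_{j=1}^r\alpha_j(p)\,W(1+j/n)\,M^{-j/n}+O\big(|w|(l/M)^{(r+1)/n}\big).$$

*Proof.* Let $\mu$ be the law of $X_1$, and let $\rho(x,t)$ be the least radius with $\mu(B(x,\rho))=t$. Set
$$Q(t)=\int\varphi\big(V_n\rho(x,t)^n/t\big)\,p(x)\,dx.$$
This function is bounded on $(0,1)$. We claim that it is $C^\infty$ in $\varepsilon=(t/V_n)^{1/n}$ on some interval $[0,\varepsilon_0]$.

Extend $p$ smoothly past $\partial\mathcal X$, and let $\rho_0$ be the radius computed from the extension. By the implicit function theorem, $\rho_0/\varepsilon$ is smooth in $(x,\varepsilon)$. It remains to treat the correction from the layer where the ball meets the boundary.

In this layer write $x=\bar x+v\rho\,\mathbf n$, with $\bar x\in\partial\mathcal X$, inner normal $\mathbf n$, and $v=1-e^2\in[0,1]$. For small $\rho$, the ratio $\mu(B(x,\rho))/(V_n\rho^n)$ is positive and smooth in $(\bar x,e,\rho)$. Away from $e=0$, this holds because the sphere and the rescaled boundary meet transversally.

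Near $e=0$, rescale the ball to the unit ball. The boundary becomes $y_n=-v+\rho h(y',\rho)$, with $h$ smooth and $O(|y'|^2)$. Substituting $y'=ez$ and $y_n=-1+e^2u$, the omitted cap becomes
$$e^{-2}\big(1-\sqrt{1-e^2|z|^2}\big)<u<1+\rho e^{-2}h(ez,\rho).$$
Both bounding functions are smooth. At $e=\rho=0$ they equal $|z|^2/2$ and $1$, which meet transversally. This proves smoothness of the ratio.

Solving for the radius now makes $\rho/\varepsilon$ smooth in $(\bar x,e,\varepsilon)$. In normal coordinates, substitute $(1-e^2)\rho$ for the depth. The correction becomes $\varepsilon$ times the integral of a smooth function over $\partial\mathcal X\times[0,1]$. The claim follows, and hence
$$Q(t)=I+\sum_{j=1}^r\alpha_jt^{j/n}+O(t^{(r+1)/n}).$$

The mass $U$ of the $k$-th neighbor ball is Beta$(k,M-k)$ and independent of its center. So the $k$-th term of the estimator has mean $E\varphi(MU/\theta_k)+E[(MU/\theta_k)^aQ(U)]$. The first summand is $O(1/M)$, and
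$$E[(MU/\theta_k)^aU^z]=\frac{\Gamma(k+a+z)}{\Gamma(k+a)}M^{-z}(1+O(1/M)).$$
Summing with the weights proves the lemma. ∎

**Lemma 2.** *The functionals $\alpha_1,\dots,\alpha_r$ are linearly independent on $\mathcal P$.*

*Proof.* Replacing $p$ by $m$ separated translates of $p/m$ multiplies $\alpha_j$ by $m^{a+j/n}$. It therefore suffices to show that no $\alpha_j$ vanishes identically.

Let $\mu_x(T)$ be the mass of the ball about $x$ of volume $T=V_n\rho^n$, and put
$$R_\gamma(T)=\int p(x)\big(\mu_x(T)/T\big)^{-\gamma}dx.$$
As above, this is smooth in $\rho$, and it is entire in $\gamma$. For $\operatorname{Re}\gamma<a$, the substitution $t=\mu_x(T)$ shows that
$$\int_0^{T_0}T^{a-\gamma-1}R_\gamma(T)\,dT-\int_0^{t_0}t^{-\gamma}\,d\big(\varphi(t)+t^aQ(t)\big)$$
agrees with an entire function. Continue both integrals meromorphically and compare their residues at $\gamma=a+j/n>0$. For this $\gamma$, the coefficient of $T^{j/n}$ in $R_\gamma$ equals $\gamma\alpha_j$. The coefficient is homogeneous in $p$, so we may ignore normalization.

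Let $U$ now be a coordinate of a uniform point in the unit ball, with distribution function $F$ and absolute moments $m_j$.

*The case $j=1$.* For $p=1$, the coefficient of $\rho$ is $|\partial\mathcal X|\int_0^1(F^{-\gamma}-1)\,du>0$.

*The case $j=2$.* Take $p=1+\lambda f$, with $f\ne0$ supported inside $\mathcal X$. The ball average of $f$ is $f+m_2\rho^2\Delta f/2+O(\rho^4)$. The coefficient of $\lambda^2\rho^2$ is therefore $-\gamma^2m_2\int|\nabla f|^2/2\ne0$.

*The case $j\ge3$.* Let $\mathcal X$ coincide locally with $\{x_n>0\}$. Take $p=1+\lambda\chi(x')f(x_n)$, with the perturbation supported there, $\int\chi=1$, and $f(u)=u^{j-1}$ near zero. Put $J(u)=E(u+U)_+^{j-1}$. Since $\int_{-1}^0J\,du=\int_0^1(1-F)u^{j-1}du$, the coefficient of $\lambda\rho^j$ is
$$\int_0^1\Big[(F^{-\gamma}-1)u^{j-1}-\gamma(F^{-\gamma-1}-1)J+\gamma(1-F)u^{j-1}\Big]du.$$
Let $g=(1-F)F^{-\gamma-1}$. On $(0,1)$ we have $F^{-\gamma}-1\le\gamma g$, $F^{-\gamma-1}-1\ge g$ and $1-F<g$. The coefficient is thus strictly less than $\gamma\int_0^1g\,(2u^{j-1}-J)\,du$, which we show is nonpositive.

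The function $J(u)/u^{j-1}$ is nonincreasing by convexity, and so is $F^{-\gamma-1}$. Let $U'$ be an independent copy of $U$. Chebyshev's association inequality gives
$$\frac{\int_0^1 gJ}{\int_0^1 gu^{j-1}}\ge\frac{\int_0^1(1-F)J}{\int_0^1(1-F)u^{j-1}}=\frac{E[(U+U')_+^j-U_+^j;\,U'>0]}{m_j/2}\ge\frac12+\frac{jm_{j-1}m_1}{m_j}.$$
The last step keeps only the event $U>0$ and three binomial terms.

A standard Gaussian variable is $U$ times an independent positive variable. Hence $m_j/(m_{j-1}m_1)$ is at most its Gaussian value. That value is $2$ for $j=3$, and at most $\sqrt{\pi j/2}\le2j/3$ for $j\ge4$. The displayed ratio is therefore at least $2$, as required. ∎

## 5. THE VARIANCE

### 5.1. An Exact Formula for the Second Chaos

Write $D_yS=S(\Pi\cup\{y\})-S(\Pi)$, and $D^j$ for its iterates. We use the Mecke formula and the Fock space identity [10]: every square integrable $S$ satisfies
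$$\operatorname{Var}S=\sum_{j\ge1}v_j,\qquad v_j=\frac1{j!}\int\big(ED^j_{y_1,\dots,y_j}S\big)^2dy_1\cdots dy_j.$$
Applied to the differences of $S$, this gives
$$\int\operatorname{Var}(D_yS)\,dy=\sum_{j\ge2}jv_j,\qquad\int E(D^iS)^2=\sum_{j\ge i}\frac{j!}{(j-i)!}v_j.\tag{2}$$

We take $S=S_R=\sum_{x\in\Pi\cap B_R}\xi(x,\Pi)$, where $B_R=B(0,R)$. Then
$$D^j_{y_1,\dots,y_j}S_R=\sum_{x\in\Pi\cap B_R}D^j\xi(x)+\sum_{i:\,y_i\in B_R}D^{j-1}\xi(y_i),\tag{3}$$
where the last difference omits $y_i$.

Put $u_k=w_k\Gamma(k)/\Gamma(k+a)$, with $u_k=0$ for $k>l$, and $G(m)=\sum_{k>m}u_k$. Let $N_x(t)$ count the other points in the ball of volume $t$ about $x$. Since $T_k(x)>t$ exactly when $N_x(t)<k$, for $j\ge1$ we have
$$D^j_{y_1,\dots,y_j}\xi(x)=\int_{\max_iV_n|y_i-x|^n}^\infty t^{a-1}(\Delta^jG)(N_x(t))\,dt,\tag{4}$$
where $\Delta$ is the forward difference. The integrand vanishes for $t\ge T_l(x)$.

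**Lemma 3.** *For all real weights,*
$$\Lambda(w)=\frac12\int|bW|^2d\omega+\lim_{R\to\infty}\frac1{|B_R|}\sum_{j\ge3}v_j.\tag{5}$$
*Moreover $|b-2|\le e_n\le\sqrt2$ on the line, where $e_n=E|2\Theta_1|^{n/2}\to0$ as $n\to\infty$.*

*Proof.* Set
$$\nu(t)=\sum_kw_k\frac{t^{k+a-1}e^{-t}}{\Gamma(k+a)},$$
so that $W(s)=\int_0^\infty\nu(t)t^{s-1}dt$. For a Poisson count, $E\Delta^jG(N_x(t))$ is the $j$-th derivative of $EG(N_x(t))$. The first derivative equals $-t^{-a}\nu(t)$. By (4),
$$ED_y\xi(0)=-\int_{V_n|y|^n}^\infty\frac{\nu(t)}t\,dt,\qquad\int ED_y\xi(0)\,dy=-W(1).\tag{6}$$

The kernels below decay exponentially and have at most logarithmic singularities, which justifies the limits as $R\to\infty$. By the Mecke formula, $\operatorname{Var}S_R/|B_R|\to\Lambda+W(1)^2$. By (3) and (6), $v_1/|B_R|\to W(1)^2$. Likewise $v_2/|B_R|\to\frac12\int K^2$, where
$$K=2\int_0^\infty\frac{\nu(t)}t\chi_t\,dt+\int_0^\infty t^{a-1}\big(t^{-a}\nu(t)\big)'\,(\chi_t*\chi_t)\,dt$$
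and $\chi_t$ is the indicator of the centered ball of volume $t$.

The overlap of two unit balls at distance $d$ has relative volume $P(|2U|>d)$, with $U$ as in Lemma 2. Also $E|2U|^{ns}=E|2\Theta_1|^{ns}/(s+1)$. Hence
$$\int\chi_t(y)(V_n|y|^n)^{s-1}dy=\frac{t^s}s,\qquad\int(\chi_t*\chi_t)(y)(V_n|y|^n)^{s-1}dy=\frac{t^{s+1}E|2\Theta_1|^{ns}}{s(s+1)}.\tag{7}$$
One integration by parts in $t$ now gives
$$\int K(y)(V_n|y|^n)^{s-1}dy=\frac{b(s)W(s)}s.$$
The Mellin–Plancherel identity in the variable $V_n|y|^n$ yields $\int K^2=\int|bW|^2d\omega$. This proves (5).

Taking $s=1$ in (7) gives $E|2\Theta_1|^n=2$, so $e_n\le\sqrt2$. Since $|s+a|\le|s+1|$, we have $|b-2|\le e_n$. Finally, Stirling's formula applied to the beta moments of $\Theta_1^2$ gives $e_n=O((16/27)^{n/4})$. ∎

In particular, $\Lambda$ is positive definite. For smooth weights the first term of (5) dominates.

**Lemma 4.** *Let $w_k=l^{-1}g_l(k/l)$, where the $g_l$ are bounded in $C^2$ and supported in a fixed compact subset of $(0,1)$. Then the last term of (5) is $O(l^{-2})$.*

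*Proof.* For $j=2,3$ and large $l$, $\Delta^jG(m)$ is $O(l^{-j-a})$ and vanishes unless $cl\le m<l$. The variable $l^{-a}\int_{T_{\lfloor cl\rfloor}}^{T_l}t^{a-1}dt$ has bounded moments, and $P(T_l>t)\le Ce^{-t/(2l)}$. Thus (4) gives
$$\|D^j\xi(x)\|_{L^2}\le Cl^{-j}\exp\big(-c\max_i|y_i-x|^n/l\big).$$
The same bound holds after adding any one point to $\Pi$. By (3) and the Mecke formula,
$$E(D^3S_R)^2\le Cl^{-4}\exp\Big(-\frac cl\big(\operatorname{diam}\{y_1,y_2,y_3\}^n+\operatorname{dist}(y_1,B_R)^n\big)\Big).$$
For large $R$, the integral of this is at most $Cl^{-2}|B_R|$. Now apply (2) with $i=3$. ∎

### 5.2. Large Weights Cannot Help

Formula (5) alone does not give the sharp constant. With exponentially large weights, $\nu$ can carry substantial mass well beyond $t=l$. The next lemma excludes this possibility. Its first step is a reverse Poincaré inequality in the spirit of [11].

**Lemma 5.** *For all $l\ge2$ and $w\in\mathbb R^l$, $\;\Lambda(w)\ge c\,l^{-C}|w|^2$.*

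*Proof.* By (2) and the Cauchy–Schwarz inequality,
$$\sum_{j\ge2}v_j\ge\frac{\big(\int\operatorname{Var}(D_yS_R)\,dy\big)^2}{2\int E(D^2S_R)^2}.$$
Since $|\Delta^jG|\le C|w|$, (3) and (4) bound the denominator by $Cl^C|w|^2|B_R|$ for large $R$. Deep inside $B_R$, the variable $D_yS_R$ approaches in $L^2$ the stationary field
$$\Phi(y)=\xi(y,\Pi)+\sum_{x\in\Pi}D_y\xi(x,\Pi).$$
It suffices to prove $\operatorname{Var}\Phi(0)\ge cl^{-C}|w|^2$. We do so by finding a kink of $\Phi$ that no other term can cancel.

*A regular configuration.* Since $u_{l+1}=0$, some $k\le l$ has $|u_{k+1}-u_k|\ge cl^{-3}|w|$. Add a point at the origin to $\Pi$. For $H=Cl$ and a suitable $\delta=cl^{-C}$, union bounds show that both of the following hold with probability at least $1/2$:

- Every ball $B(z,\max(H,|z|)/4)$, $z\in\mathbb R^n$, contains more than $l$ points.
- The norms of the points in $B(0,2H)$ differ pairwise by at least $\delta$.

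For the first condition, one needs only a bounded number of test balls in each dyadic annulus. The second implies that $B(0,2H)$ contains at most $m=1+2H/\delta$ points.

Fix such a configuration. On $B(0,H/2)$, the field $\Phi$ involves only the points of $B(0,2H)$. It is smooth except on $O(m^2)$ sets: the points themselves, the bisectors of pairs of points, and the spheres centered at one point and passing through another.

*Isolating one kink.* Let $\Sigma$ be the sphere about the origin through its $k$-th neighbor. Its radius $d$ lies in $[\delta,H/4]$. The other exceptional sets centered at the origin are at distance at least $\delta$ from $\Sigma$.

On $\Sigma$, the equation of each remaining exceptional set is affine, with gradient of length at least $\delta$. Here we treat a point as a sphere of radius zero. The fraction of $\Sigma$ within distance $\eta$ of such a set is therefore at most $C(H\eta/\delta^2)^{1/2}$. So we can choose $\eta=cl^{-C}$ such that half of the cap $\{y\in\Sigma:y_1\ge d/2\}$ is at distance at least $\eta$ from all the other exceptional sets.

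Let $y_0$ belong to that half. By (4), on $B(y_0,\eta/2)$,
$$\Phi(y)=\lambda\,(|y|-d)_++\Phi_0(y),\qquad\lambda=(u_{k+1}-u_k)\,n(V_nd^n)^a/d,$$
where $\nabla\Phi_0$ is Lipschitz with constant $Cl^C|w|$. Also $|\lambda|\ge cl^{-C}|w|$.

Take $h=(\varepsilon,0,\dots,0)$ with $\varepsilon$ small. If $|y-y_0|\le\varepsilon/8$, the second difference of $(|y|-d)_+$ with step $h$ is at least $\varepsilon/8$. That of $\Phi_0$ is $O(\varepsilon^2l^C|w|)$. Choosing $\varepsilon=cl^{-C}$ sufficiently small, we obtain
$$|\Phi(y+h)+\Phi(y-h)-2\Phi(y)|\ge cl^{-C}|w|$$
for all $y$ in a subset of $B(0,H/2)$ of volume at least $cl^{-C}$.

*Removing the added point.* Let $Y(y)$ be the square of this second difference, multiplied by the indicator that $B(y,H)$ contains at most $m$ points. By the Mecke formula and stationarity,
$$cl^{-C}|w|^2\le E\int_{|y|\le H}Y(y,\Pi\cup\{0\})\,dy=E\big[Y(0,\Pi)\,\#(\Pi\cap B(0,H))\big]\le16m\operatorname{Var}\Phi(0).$$
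Since $m\le Cl^C$, the lemma follows. ∎

### 5.3. From the Poisson Process to the Sample

For fixed $l$, variance limits of the following kind belong to stabilization theory [12]. We give a direct argument because we need an error bound that is polynomial in $l$.

**Lemma 6.** *There is $\kappa(n)>0$ such that for each $p\in\mathcal P$, uniformly over $l\le M^\kappa$ and weights summing to one,*
$$M\operatorname{Var}\hat I_w=\sigma^2(p)+(1+o(1))\,\tau(p)\Lambda(w).$$

*Proof.* Put $L=C(l+\log M)$ and $V_n\rho^n=L/M$. Let $\zeta(x)$ be the inner sum in $\hat I_w$ at a point $x$, set to zero unless all of the following hold:

- $MV_nd_1^n\ge M^{-20}$;
- $d_l\le\rho$;
- $B(x,\rho)$ contains at most $L^2$ other points.

Then $|\zeta|\le CL|w|$, and $\zeta(x)$ depends only on the points in $B(x,\rho)$. Since $\mu(B(x,\rho))\asymp L/M$, the truncation acts with probability $O(M^{-20})$ if the constant in $L$ is large. The untruncated sum has $L^4$ norm $O(L|w|)$. By Hölder's inequality, the effect of truncation is smaller than the errors below. The same is true in (1) and (6), using the decay of their integrands.

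Consider a set of mass $q=O(L/M)$ containing $N\le2L^2$ points, and put $\tilde N=N-Mq$. For $j=1,2$, the likelihood ratio on this set of $M-j$ sample points, relative to a Poisson process $\Pi_M$ of intensity $Mp$, is
$$\frac{(M-j)!\,(1-q)^{M-j-N}e^{Mq}}{(M-j-N)!\,M^N}=1+\frac{N-\tilde N^2-2j\tilde N}{2M}+O(L^8/M^2).$$
For disjoint balls about $x$ and $y$, the ratio on their union with $j=2$ is the product of the two ratios with $j=1$, minus $(\tilde N_x\tilde N_y+\tilde N_x+\tilde N_y)/M$, up to the same error. Overlapping balls have probability $O(L/M)$, and for them it is enough that each ratio is $1+O(L^4/M)$.

Write $f(x)=E\zeta(x,\Pi_M)$ and $g(x)=E[\zeta(x,\Pi_M)\tilde N_x]$. Expanding the variance into diagonal and off-diagonal terms gives
$$M\operatorname{Var}\hat I_w=\int v\,p\,dx-\Big(\int(f+g)\,p\,dx\Big)^2+O(L^C|w|^2/M),$$
where
$$v(x)=E\zeta(x,\Pi_M)^2+M\int\Big(E[\zeta(x,\Pi_M\cup\{y\})\,\zeta(y,\Pi_M\cup\{x\})]-f(x)f(y)\Big)p(y)\,dy.$$

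The points within $3\rho$ of $\partial\mathcal X$ have total mass $O(\rho)$. At any other $x$, replacing the intensity on $B(x,3\rho)$ by $M\lambda$, where $\lambda=p(x)$, costs $O(L\rho)$ in total variation. After rescaling, the untruncated sum becomes $h+\lambda^{-a}\xi$, with $h=\varphi(1/\lambda)$. By (1) and (6), up to errors $O(L^C\rho|w|^2)$,
$$f+g=h-\lambda^{-a}=\beta h-1,\qquad v=\lambda^{-2a}\Lambda+(\beta h-1)^2.$$
Consequently
$$M\operatorname{Var}\hat I_w=\sigma^2+\tau\Lambda+O(L^CM^{-1/n}|w|^2).$$
By Lemma 5, the error is $o(\Lambda)$ when $\kappa$ is small enough. (For $l=1$, append a zero weight.) ∎

## 6. THE SOLUTION OF THE OPTIMIZATION PROBLEM

### 6.1. Proof of Theorem 2(a)

*The limiting problem.* Let $\mathcal H$ consist of the functions
$$\Psi(s)=s\int_0^1f(u)u^{s-1}du,\qquad f\in L^2(0,1).$$
By the Paley–Wiener theorem, this is the Hardy space $H^2(\omega)$ of the half-plane, and $\|\Psi\|_{L^2(\omega)}=\|f\|_2$. Call $\Psi$ admissible if $\Psi(1)=1$ and $\Psi(1+z)=0$ for all $z\in Z$.

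We use Szegő's classical argument [13]. By Lemma 3, $\mathcal O$ and $1/\mathcal O$ are bounded. Also $\mathcal O(1)^2=2c_{n,\beta}$, and $\mathcal B$ is a finite Blaschke product with $\mathcal B(1)=1/A_Z$. For admissible $\Psi$, the function $\mathcal O\Psi/\mathcal B$ belongs to $\mathcal H$ and has mean $A_Z\mathcal O(1)$ under $\omega$. Therefore
$$\frac12\int|b\Psi|^2d\omega=c_{n,\beta}A_Z^2+\frac12\int\big|\mathcal O\Psi/\mathcal B-A_Z\mathcal O(1)\big|^2d\omega.\tag{8}$$
The unique minimizer is $\Psi_*=A_Z\mathcal B\,\mathcal O(1)/\mathcal O$. By symmetry it corresponds to a real $f$.

*Upper bound.* The constraints are finitely many independent continuous functionals. Hence $\Psi_*$ can be approximated by admissible functions $\Psi$ with real $f\in C_c^\infty(0,1)$. For such a function put $g=-uf'$, so that $\Psi(s)=\int_0^1g(u)u^{s-1}du$.

The weights $w_k=l^{-1}g(k/l)$ satisfy $l^{1-s}W(s)\to\Psi(s)$ pointwise, and boundedly on the line. To meet the constraints exactly, add to $g$ multiples of fixed functions in $C_c^\infty(0,1)$ that are dual to $\{u^z:z\in Z\cup\{0\}\}$. The matrix of the resulting linear system tends to the identity, so these multiples tend to zero. Lemmas 3 and 4 give $l\Lambda(w)\to\frac12\int|b\Psi|^2d\omega$. Letting $\Psi\to\Psi_*$ proves
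$$\limsup_l\,l\Lambda(w^*_{l,Z})\le c_{n,\beta}A_Z^2.$$

*Lower bound.* We prove a slightly stronger statement. Along any sequence of weights with $l\to\infty$,
$$W(1)=1\ \text{ and }\ l^{-z}W(1+z)\to0\ \ (z\in Z)\quad\Longrightarrow\quad\liminf\,l\Lambda(w)\ge c_{n,\beta}A_Z^2.\tag{9}$$
We may pass to a subsequence on which $l\Lambda(w)$ has a finite limit. Put
$$f_l(u)=l\int_{lu}^\infty\frac{\nu(t)}t\,dt,\qquad\text{so that}\qquad s\int_0^\infty f_l(u)u^{s-1}du=l^{1-s}W(s).$$
By Lemma 3, $\|f_l\|_2^2=l\int|W|^2d\omega$ is bounded. Along a further subsequence, $f_l$ converges weakly in $L^2(0,\infty)$ to some $f$.

Lemma 5 gives $|w|\le Cl^C$. Chernoff's bound for gamma variables gives
$$|f_l(u)|\le|w|\,(ue^{1-u})^l\qquad(u>1).$$
Thus $f$ is supported in $[0,1]$ and defines some $\Psi\in\mathcal H$. The same tail bound shows that $l^{1-s}W(s)\to\Psi(s)$ for real $s\ge1$, so $\Psi$ is admissible. Now (5), weak lower semicontinuity and (8) prove (9).

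For the optimal weights, (8) forces every weak limit to be $\Psi_*$. The norms in $L^2(|b|^2\omega)$ also converge to that of $\Psi_*$, so the convergence is strong. ∎

### 6.2. Proof of Theorem 2(b)

All constants in this subsection are absolute. We have $W(s)=\Gamma(a+s)P(s)$, where $P$ is a polynomial of degree less than $l$. We first show that every function of this form satisfies
$$|W(1)|\le C\sqrt l\,N,\qquad N^2=\int|W|^2d\omega.\tag{10}$$

On the segment $s=\frac12+iy$, $|y|\le l$, Stirling's formula gives $|\Gamma(a+s)/s|\ge e^{-Cl}$. So the $L^2$ norm of $P$ on that segment is at most $e^{Cl}N$. Expanding in the Legendre polynomials of the segment gives
$$|P(s)|\le NC^l(1+|s|/l)^l\qquad(s\in\mathbb C).$$
Rotating the gamma integral by $\pi/3$ gives $|\Gamma(x+iy)|\le2^x\Gamma(x)e^{-|y|}$ for $x>0$. Hence
$$\int|W(l+1+iy)|\,dy\le N(C_1l)^l.$$

Apply the residue theorem to $W(s)T^{1-s}/(s(s-1))$ on the strip $\frac12\le\operatorname{Re}s\le l+1$, with $T=C_1l$. The only residue is $W(1)$. The right edge contributes at most $N$. On the left edge $|s(s-1)|=|s|^2$, so it contributes at most $\sqrt T\,N$. This proves (10).

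Now let $w$ be $Z$-corrected. Then $W/\mathcal B$ is again $\Gamma(a+s)$ times a polynomial of degree less than $l$. It has the same modulus as $W$ on the line, and its value at $1$ is $A_Z$. By (10), $\int|W|^2d\omega\ge cA_Z^2/l$. Lemma 3, with $|b|\ge2-\sqrt2$, completes the proof. ∎

### 6.3. Proofs of Theorem 1 and Corollary 1

By Lemma 6,
$$\mathcal E_M(w,p)=(1+o(1))\,l\Lambda(w)+lM(E\hat I_w-I)^2/\tau(p).\tag{11}$$
Whenever $l\Lambda(w)$ is bounded, Lemma 5 gives $|w|\le Cl^C$. Since $(r+1)/n\ge\frac12+\frac1{2n}$, the remainder in Lemma 1 is then $o((lM)^{-1/2})$, after decreasing $\kappa$ if necessary. Part (a) follows from (11) and Theorem 2(a).

For part (b), (11) shows that $l\Lambda(w)$ is bounded and that the bias is $O((lM)^{-1/2})$ for each $p$. By Lemma 2, there are $p_1,\dots,p_r\in\mathcal P$ for which the matrix $(\alpha_j(p_i))$ is invertible. Lemma 1 at these densities gives
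$$W(1+j/n)=O(M^{j/n-1/2})=O(1)\qquad(1\le j\le r).$$
Thus (9) applies with $Z=Z_r$, and (11) gives the conclusion at every $p$.

Under the hypothesis of Corollary 1, we have $W(1+j/n)=0$ for every $1\le j<n/2$. Otherwise, take the least violating $j$ and a density with $\alpha_j(p)\ne0$. Its bias would have exact order $M^{-j/n}$, a contradiction. So Theorem 2(b) applies with $Z=Z_{r'}$, where $r'=\lceil n/2\rceil-1$. Stirling's formula gives $\binom{n+r'}{r'}^2\ge c(27/4)^n/n$ with $c$ absolute, and Lemma 6 finishes the proof. ∎

## 7. ON THE WEIGHTS USED IN PRACTICE

The usual proxy for the variance is the Euclidean norm of the weights. Consider the $Z$-corrected weights minimizing $\sum_kw_k^2$. They are combinations of the constraint vectors, whose rescaled Gram matrix tends to that of $\{u^z:z\in Z\cup\{0\}\}$ in $L^2(0,1)$. Hence $l^{1-s}W(s)$ tends pointwise to the Mellin transform of the profile of least $L^2$ norm, which is $A_Z\mathcal B(s)/s$. By (5) and Fatou's lemma,
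$$\liminf_l\,l\Lambda(w)\ge\frac{A_Z^2}2\int\Big|\frac{b(s)}s\Big|^2d\omega>c_{n,\beta}A_Z^2.$$
The strict inequality is Jensen's, since $\int\log|s|\,d\omega=0$. These weights are therefore never asymptotically optimal. Because $\int|s|^{-2}d\omega=2$, the ratio of the last two quantities tends to $2$ as $n\to\infty$.

In high dimension $b$ is nearly constant, so $\Psi=A_Z\mathcal B$ nearly minimizes (8). For $Z_1$, this is the Mellin transform of the signed measure
$$(n+1)\big[(1+2/n)\,u^{1/n}du-\delta_1\big]$$
on $[0,1]$. It describes slowly increasing positive weights, balanced by a large negative mass concentrated near $k=l$.

For the Shannon entropy, [2] imposes an additional constraint involving the digamma function and reports large weights. Lemma 1 with $a=0$ shows that this constraint is unnecessary on $\mathcal P$.

## 8. CONCLUSIONS

For $0<\beta\le1$ and smooth positive densities on smooth bounded domains, we determined the best second order risk of weighted nearest neighbor estimators, when the number of neighbors tends to infinity no faster than a small power of $M$. The optimal weights do not depend on the density. Higher order corrections restore the parametric rate, but with fixed weights, keeping the normalized excess variance $\Lambda$ bounded then requires exponentially many neighbors in the dimension.

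The risk limits are pointwise in $p$ and concern deterministic weights. Orders $\beta>1$, larger values of $l$, and weights that vary with the position of the sample point are not covered.
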